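\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{ass}[theo]{Assumption}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\title{Simultaneous inference on stable-like volatility jumps\\ in noisy It\^o semimartingales:\\ a Fr\'echet limit and an efficiency bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study simultaneous inference on the jumps of a latent volatility process, and on their coincidence with price jumps, from $n$ noisy observations of an It\^o semimartingale. The small volatility jumps are stable-like of index $r\in(1,2)$. We assume bounded coefficients, i.i.d.\ noise, and limits on the roughness of the volatility and on the activity of price jumps. We construct confidence sets for the joint path of price and volatility, with width measured uniformly after a small time change. At width $x(\log n/\sqrt n)^{1/(2r+2)}$, the coverage converges to an explicit mixed Fr\'echet distribution function of $x$. This limit is an efficiency bound in L\'evy-driven models with stable-like L\'evy densities, Gaussian noise and no Brownian leverage: no set of the same width has higher asymptotic coverage, even if the model is known. If the limit is nondegenerate and the continuous volatility factor is H\"older of order above $1/(r+1)$, a data-driven width gives the exact asymptotic level without knowledge of $r$.

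\medskip\noindent
\emph{Keywords:} co-jumps, confidence sets, efficiency, market microstructure, volatility jumps\\
\emph{MSC:} 62M10, 62G15, 60G70
\end{abstract}

\section{Introduction}

Change-point theory usually treats breaks as rare and well separated. Financial volatility appears to have breaks of another kind. \citet{TT} find in option-implied data that its jumps have infinite variation. A test for the presence of a jump is then a first step. One also wants to know when the jumps occurred, how large they were, and which of them came with a price jump, all with one confidence level. We determine how precise such a statement can be when it is based on noisy prices.

The log-price and the observations are
\begin{equation}\label{model}
X_t=X_0+\int_0^t a_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,\qquad Y_i=X_{i/n}+\varepsilon_i,\quad i=0,\dots,n.
\end{equation}
Here $W$ is a Brownian motion, $J$ is a jump martingale, and the noise has variance $\eta^2$. We write $c=\sigma^2$. The object of inference is the whole path $Z=(X,c)$ on $[0,1]$.

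Our starting point is \citet{BM}, who extend the volatility-jump test of \citet{BJV} to model \eqref{model}. They prove a Gumbel limit for continuous volatility and estimate the date of a single jump. The co-jump tests of \citet{JT} and \citet{BW} examine only the dates of price jumps, whereas the test of Bibinger and Madensoy also finds volatility jumps that leave the price continuous. We call such jumps \emph{solitary}. Their alternative allows infinitely many jumps, and they note that a fixed jump cannot be cancelled by its neighbours in the limit. For all jumps at once, the interference between neighbours turns out to be the leading effect.

Uniform confidence bands for spot volatility are available, see \citet{BLL}. A band cannot shrink across a jump of unknown date, however; compare the discussion in \citet{CLXY}. In regression, \citet{Boysen} prove consistency in the Skorokhod topology for c\`adl\`ag signals and obtain rates in that topology for step functions. \citet{FMS} give confidence sets for step functions, and \citet{LGM} give $L^p$ rates and guarantees on features of more general signals. These works provide no limit law or efficiency bound for a path with infinitely many jumps.

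Our main result provides both. Suppose that solitary jumps larger than $s$ arrive at rate about $A_ts^{-r}$, and the other jumps of $Z$ at rate about $B_ts^{-r}$, where $1<r<2$. Put
\begin{equation}\label{Lambda}
\rho_n=\Big(\frac{\log n}{\sqrt n}\Big)^{\frac1{2r+2}},\qquad
\Lambda=\frac{4r^2\eta}{r+1}\int_0^1\sigma_t^3A_t\Big(\frac{A_t}{r+1}+\frac{2B_t}{r+2}\Big)dt .
\end{equation}
Under the assumptions of Section~\ref{sec2}, we construct a confidence set of width $x\rho_n$ whose coverage tends to
\[
\E\big[\exp(-\Lambda x^{-2r-2})\big].
\]
In the L\'evy-driven models with Gaussian noise of Assumption~\ref{assL}, no confidence set of this width does better. If $\Lambda>0$ and a slightly stronger H\"older condition holds, the width can be chosen from the data so that the level is asymptotically exact.

Several tools are borrowed. The spectral statistics are those of \citet{Reiss} and \citet{AB}, and the information constant $1/(8\eta\sigma^3)$ is due to \citet{GJ}. Sets defined by local residual constraints go back to \citet{DK} and \citet{FMS}. The role of close pairs of jumps in the Skorokhod topology is familiar from Chentsov's tightness criterion, see \citet{Bill}. Proving Poisson limits through compensators is classical, see \citet{Brown}.

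Section~\ref{sec2} states the problem and the assumptions. Section~\ref{sec3} constructs the sets. Section~\ref{sec4} contains the results, and Section~\ref{sec5} the proofs.

\section{Inference problem and theoretical setup}\label{sec2}

The processes are adapted to a filtration $(\mathcal F_t)$ satisfying the usual conditions, and $\sigma>0$. We write a jump of $Z$ as $v=(p,y)$, with price component $p$ and volatility component $y$. Fix a weight $w\in[0,1]$ and put
\[
|v|=|p|\vee|y|,\qquad \|v\|=w|p|\vee|y| .
\]
Accuracy is measured by $\|\cdot\|$. Thus $w=0$ concerns the volatility alone, and $w>0$ the joint path.

Two c\`adl\`ag paths $z,\tilde z$ are \emph{$(D,\theta)$-close} if there is an increasing homeomorphism $\varsigma$ of $[0,1]$ with
\[
\sup_t\|z(\varsigma(t))-\tilde z(t)\|\le D,\qquad \sup_t|\varsigma(t)-t|\le\theta .
\]
A \emph{confidence set} is a set $\CC=\CC(Y)$ of paths such that $\{(z,Y):z\in\CC(Y)\}$ is Borel. It has \emph{width} $(D,\theta)$ if any two of its elements are $(D,\theta)$-close.

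Suppose such a set contains $Z$, and let $z$ be any of its elements. Then $\|\Delta z(\varsigma(t))-\Delta Z_t\|\le2D$ for all $t$. One order-preserving matching therefore gives all jump sizes within $2D$ and all dates within $\theta$. For $w>0$ it also shows which price and volatility jumps larger than $2D$ are simultaneous.

\begin{ass}\label{ass1}
There are constants $K\ge1$, $r\in(1,2)$, $q\in(1,r]$ and $\fa\in(0,1]$ with
\begin{equation}\label{range}
\fa>\frac1{2r},\qquad q<2-\frac1{r+1},
\end{equation}
such that the following hold.
\begin{enumerate}
\item[(1)] $|a|\le K$ and $K^{-1}\le c\le K$.
\item[(2)] $c=\psi(V+L)$, where $\psi$ is $K$-Lipschitz and $V$ has almost surely $\fa$-H\"older paths.
\item[(3)] $J$ and $L$ are purely discontinuous martingales with jumps bounded by $K$. For $s\le1$, their jumps of absolute size above $s$ arrive with intensity at most $Ks^{-q}$ and $Ks^{-r}$, respectively.
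\end{enumerate}
\end{ass}

The processes $W,V,J,L$ may be dependent, so leverage and co-jumps are allowed. The factor $V$ may be any continuous It\^o semimartingale with bounded coefficients. Condition \eqref{range} always permits $q\le r\wedge3/2$. It permits $q=r$ when $r<(1+\sqrt5)/2$.

The jump measure of $Z$ has a compensator $F_t(dv)\,dt$. The next assumption says that small jumps are stable-like.

\begin{ass}\label{ass2}
There are bounded adapted processes $A,B\ge0$, left-continuous with right limits, such that almost surely, uniformly in $t$,
\[
s^rF_t\big(\|v\|>s,\ |p|\le\beta|y|\big)\to A_t,\qquad
s^rF_t\big(\|v\|>s,\ |p|>\beta|y|\big)\to B_t
\]
as $(s,\beta)\to(0,0)$ with $s>0$ and $\beta\ge0$.
\end{ass}

\begin{ass}\label{ass3}
The $\varepsilon_i$ are i.i.d., centred and independent of $\mathcal F_1$, with variance $\eta^2>0$ and a finite eighth moment.
\end{ass}

As usual, $\hat\eta^2=(2n)^{-1}\sum_i(Y_i-Y_{i-1})^2=\eta^2+O_\P(n^{-1/2})$.

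\section{The statistical methods}\label{sec3}

\subsection{Spectral statistics}

Fix a sequence $\gamma=\gamma_n\to0$ with $1/\gamma\in\mathbb N$ and $1/\gamma=O(\log\log n)$. Bins contain $m=\lceil\sqrt n/\gamma\rceil$ observations and have length $h=m/n$. For bin $i\ge0$ and frequency $1\le j\le\gamma^{-2}$, set
\[
S_{ji}=\sqrt{\frac2h}\sum_{l=1}^{m-1}\sin\Big(\frac{j\pi l}m\Big)(Y_{im+l}-Y_{im+l-1}),\qquad
\mu_j=4n\eta^2\sin^2\Big(\frac{j\pi}{2m}\Big).
\]
Define $\hat\mu_j$ with $\hat\eta$ in place of $\eta$, and let $\phi(x)=x^2\wedge\log^2n$. Then $\phi(S_{ji})-\hat\mu_j$ estimates $c_{ih}$. The estimated information per unit time at volatility level $g$ is
\begin{equation}\label{info}
\hat I(g)=\frac1{2h}\sum_{j\le\gamma^{-2}}\frac1{(g+\hat\mu_j)^2}=(1+o_\P(1))\frac{\sqrt n}{8\eta g^{3/2}} .
\end{equation}
The approximation is uniform on compact subsets of $(0,\infty)$. Indeed $\mu_j\sim(\pi\eta\gamma j)^2$, so $\gamma$ times the sum is asymptotically a Riemann sum for $\int_0^\infty(g+\pi^2\eta^2s^2)^{-2}ds=1/(4\eta g^{3/2})$.

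\subsection{The confidence set}

Let $D\in[n^{-1/8},n^{-1/12}]$ be the desired width. Put
\begin{gather*}
u=2^{\lfloor\log_2D\rfloor},\qquad \lambda=\log(\sqrt n\,u^2),\qquad \tau=\frac{\lambda}{\sqrt n\,u^2},\\
\delta=\gamma^2u,\qquad \ell=\gamma^{-6}\tau,\qquad b=h\lfloor\gamma^{11}\tau/h\rfloor .
\end{gather*}
Thus $u$ is the unit of size and $\delta$ a negligible size. Likewise $\tau$ is the unit of time, $\ell$ a long time and $b$ a short one. The \emph{blocks} are the intervals $(kb,(k+1)b]\subset[0,1]$. Let $\hat X_k$ be the mean of the observations in block $k$. Let $\hat c_{jk}$ be the mean of $\phi(S_{ji})-\hat\mu_j$ over its bins.

Consider a candidate c\`adl\`ag path $z=(f,g)$ with $g>0$. A jump of $z$ is \emph{marked} if $|\Delta z|>\delta$. A block is \emph{clean} if it contains no marked jump. The residual statistic at time $t$ is
\[
Q(z,t)=\frac b{2h}\sum_k\sum_{j\le\gamma^{-2}}\frac{\big(|\hat c_{jk}-g(kb)|-4\delta\big)_+^2}{(g(kb)+\hat\mu_j)^2},
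\]
where $k$ runs over the clean blocks contained in $[t-\ell,t+\ell]$.

For two jumps $v,v'$ and $\beta\in[0,1]$, define
\[
\fm_\beta(v,v')=\min\big\{|y|:\ (p,y)\in\{v,v'\},\ |p|\le\beta|y|\big\},\qquad\min\emptyset=\infty .
\]
So $\fm_0$ is the size of the smaller solitary jump among the two. A \emph{close pair} consists of marked jumps $v,v'$ at times $t<t'\le t+\ell$. Its \emph{information} is
\[
\mathcal I=(t'-t)\,\fm_\gamma(v,v')^2\,\hat I\big(\max\{g(t-),g(t')\}+u\big).
\]

The set $\CC_n(D)$ consists of the paths that satisfy four conditions.
\begin{enumerate}
\item[(C1)] \emph{Shape.} If $0<t-s\le\ell$ and $(s,t]$ contains no marked jump, then $|z(t)-z(s)|\le3\delta$. No three marked jumps lie in an interval of length $\ell$. No two lie within $\gamma^9\tau$ of each other, and none lies within $\ell$ of $0$ or $1$. Also $\hat I(\sup g)\ge\gamma\sqrt n$.
\item[(C2)] \emph{Price fit.} $|\hat X_k-f(kb)|\le4\delta$ on every clean block.
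\item[(C3)] \emph{Volatility fit.} $Q(z,t)\le3\lambda$ for all $t$. At marked jumps, $Q(z,t)\le(1+\gamma)\lambda$. At both jumps of a close pair, $Q(z,t)=0$.
\item[(C4)] \emph{Resolution.} Every close pair with $\|v\|\wedge\|v'\|>(1-\gamma)D$ has $\mathcal I>(1+2\gamma)\lambda$. If in addition $|v+v'|\le\gamma u$, it has $\mathcal I>4\lambda$.
\end{enumerate}
The construction uses none of $r,q,\fa,K,A,B$.

\subsection{A data-driven width}

Pairs that violate (C4) cannot be counted from the data. Pairs whose gap is allowed to be $M$ times longer can be counted, and they are $M$ times as frequent. We take $M=n^{1/9}$.

Let $H=h\lceil n^{-1/4}\log(n)/h\rceil$ and $b_0=h\lceil n^{-1/4}/h\rceil$. Compute $Z_k^\circ=(X_k^\circ,c_k^\circ)$ in the same way as $(\hat X_k,\hat c_{1k})$, but on the \emph{pilot window} $(kH,kH+b_0]\subset[0,1]$. Put $v_k^\circ=Z^\circ_{k+1}-Z^\circ_k$. Let $\hat N(D)$ be the number of index pairs with $k'\ge k+2$,
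\[
\|v^\circ_k\|\wedge\|v^\circ_{k'}\|>D\quad\text{and}\quad
(k'-k)H\,\fm_\gamma(v_k^\circ,v_{k'}^\circ)^2\le M\,\frac{8\hat\eta|c_k^\circ|^{3/2}}{\sqrt n}\log(\sqrt nD^2).
\]
For $\alpha\in(0,1)$ define
\[
\hat D_\alpha=\inf\big\{D\in[n^{-1/8},n^{-1/12}]:\ \hat N(D)\le M|\log(1-\alpha)|\big\},\qquad\inf\emptyset=n^{-1/12}.
\]

\section{Asymptotic theory}\label{sec4}

\subsection{Width and coverage}

\begin{prop}\label{propW}
Let $n$ exceed a bound that depends only on the sequence $(\gamma_n)$. Then, for all data and all $D\in[n^{-1/8},n^{-1/12}]$, the set $\CC_n(D)$ has width $\big(D,\log^2n/(\sqrt nD^2)\big)$.
\end{prop}

\begin{theo}\label{thmC}
Grant Assumptions \ref{ass1}--\ref{ass3}. Let $D_n\in[n^{-1/8},n^{-1/12}]$ be statistics such that $D_n/\rho_n\to\xi$ in probability, where $0<\xi<\infty$ may be random. Then, for every event $G$,
\begin{equation}\label{limit}
\P\big(G\cap\{Z\in\CC_n(D_n)\}\big)\longrightarrow\E\big[\1_G\exp(-\Lambda\xi^{-2r-2})\big].
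\end{equation}
\end{theo}

\begin{rem}
The first inequality in \eqref{range} says exactly that $\rho_n$ is polynomially larger than $n^{-\fa/(4\fa+2)}$, the rate that \citet{BM} approach in testing for one jump. The type of the limit differs too. Under a Gumbel law the level affects the width only at second order, whereas here it changes the leading constant.
\end{rem}

\begin{rem}
Take $w=0$ and fix the total intensity $A+B$ of volatility jumps. The integrand in \eqref{Lambda} then increases with $A$ and vanishes at $A=0$. Co-jumps make the volatility easier to resolve, because the price dates them. At the scale $\rho_n$, every obstruction involves a solitary jump.
\end{rem}

\subsection{The efficiency bound}

The bound holds in each fixed model of the following class. Two functions are called comparable if their ratio is bounded away from $0$ and $\infty$.

\begin{ass}\label{assL}
The noise is Gaussian, $X_0=0$ and $a=0$. The function $\psi$ is $C^1$ with $\psi'>0$. The pair $(J,L)$ is a L\'evy process, and $V$, $W$ and $(J,L)$ are independent. Write the jumps of $(J,L)$ as $\chi=(p,l)$. Their L\'evy measure $\nu$ is carried by $\R\times\mathbb H$, where $\mathbb H=\R$ or $\mathbb H=[0,\infty)$. Near the origin, its restriction $\nu_0$ to $\{p=0\}$ has a density comparable to $|l|^{-1-r}$ on $\mathbb H$. The rest $\nu_1=\nu-\nu_0$ satisfies one of the following.
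\begin{enumerate}
\item[(a)] $s^r\nu_1(|\chi|>s)\to0$ as $s\to0$.
\item[(b)] Near the origin, $\nu_1$ is the sum of a measure with density comparable to $|\chi|^{-2-r}$ on $\R\times\mathbb H$ and a measure on $\{l=0\}$ with density $O(|p|^{-1-r})$.
\end{enumerate}
\end{ass}

For an example satisfying all assumptions, let $V$ be a Brownian motion, let $\psi$ take values in $[K^{-1},K]$, and let
\[
\nu(d\chi)=\1_{\{|\chi|\le1\}}\big(k_0|l|^{-1-r}\delta_0(dp)\,dl+k_1|\chi|^{-2-r}dp\,dl\big),\qquad k_0>0 .
\]
Here either $k_1=0$ and $1<r<2$, or $k_1>0$ and $1<r<(1+\sqrt5)/2$.

\begin{theo}\label{thmE}
Grant Assumptions \ref{ass1}--\ref{ass3} and \ref{assL}. Let $\CC_n$ be any confidence sets, possibly constructed with full knowledge of the model. Suppose that they have width $(D_n,\theta_n)$, for statistics with $D_n/\rho_n\to\xi\in(0,\infty)$ in probability and $\theta_n=o_\P(\rho_n^{2\vee(1/\fa)})$. Then, for every event $G$,
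\[
\limsup_{n\to\infty}\P\big(G\cap\{Z\in\CC_n\}\big)\le\E\big[\1_G\exp(-\Lambda\xi^{-2r-2})\big].
\]
\end{theo}

The sets $\CC_n(D_n)$ have $\theta_n=O_\P(\rho_n^{2r}\log n)$, and $2r>2\vee(1/\fa)$. They therefore attain the bound, even against competitors with a polynomially larger dating error.

\subsection{Feasible inference}

\begin{theo}\label{thmF}
Grant Assumptions \ref{ass1}--\ref{ass3} with $\fa>1/(r+1)$, and suppose that $\Lambda>0$ almost surely. Then
\[
\frac{\hat D_\alpha}{\rho_n}\overset{\P}{\longrightarrow}\xi_\alpha=\Big(\frac{\Lambda}{|\log(1-\alpha)|}\Big)^{\frac1{2r+2}},
\]
and $\P(Z\in\CC_n(\hat D_\alpha)\mid G)\to1-\alpha$ for every event $G$ of positive probability.

If Assumption \ref{assL} also holds, this width is minimal. Any sets as in Theorem \ref{thmE} with asymptotic coverage at least $1-\alpha$ given every such $G$ have $\xi\ge\xi_\alpha$ almost surely.
\end{theo}

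The condition on $\fa$ holds for every $r\in(1,2)$ when $V$ is a continuous It\^o semimartingale with bounded coefficients.

\begin{rem}
Coverage refers to the joint law of path and data. It is not conditional on an arbitrary $n$-dependent volatility path. The efficiency constant refers to the time tolerances of Theorem~\ref{thmE}; we do not claim it for the usual Skorokhod metric, which allows $\theta=D$. The tuning is asymptotic, and we make no claim about finite samples or about computing elements of $\CC_n(D)$.
\end{rem}

\subsection{Key ideas of the proofs}

There are about $\rho^{-r}$ jumps of size $\rho$. As in the birthday problem, the closest two are about $\rho^{2r}$ apart. Moving one of them to the date of the other turns the pair into a single jump. If the moved jump has a price component, the prices reveal the change. If it is solitary, only the volatility between the two dates changes. The log-likelihood ratio is then about $\mathcal I/2$.

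The pair must be told apart from all $\rho^{-r}$ single jumps. This is possible when $\mathcal I/2>\log\rho^{-r}$, which at the critical scale reads $\mathcal I>\lambda$. The threshold $\lambda$ is half of the threshold $2\lambda$ for a scan over all dates. The three levels in (C3) reflect the three multiplicities involved: all dates, all jumps, and all close pairs. The number of pairs below the threshold is asymptotically mixed Poisson, and \eqref{limit} is the probability that there is none.

\section{Proofs}\label{sec5}

We write $\rho=\rho_n$ and take $n$ large. The constants $C<\infty$ and $\varpi>0$ may change from line to line. ``With high probability'' means with probability tending to one. Every fixed power of $1/\gamma$ is $o(\sqrt{\log n})$.

\subsection{Preliminary lemmas}

Jumps of $Z$, $J$ or $L$ above $s\le1$ have intensity at most $Cs^{-r}$. Successive compensation gives, for deterministic $\mathcal T\subset[0,1]^k$,
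\begin{equation}\label{count}
\E\,\#\{(t_1<\dots<t_k)\in\mathcal T:\ |\Delta Z_{t_i}|>s_i\text{ for all }i\}\le C^k\,\mathrm{Leb}(\mathcal T)\prod_is_i^{-r}.
\end{equation}
The same bound holds for $(J,L)$. Call a jump of $Z$ \emph{flagged} if $|\Delta Z|>\gamma^3\rho$.

\begin{lem}\label{lemP}
Let $n^{-1}\le T\le n^{-\varpi}\rho^{2\vee(1/\fa)}$. With high probability, for all $t<t'\le t+T$, the increment $Z_{t'}-Z_t$ differs by at most $C\gamma^3\rho$ from the sum of the flagged jumps in $(t,t']$.
\end{lem}

\begin{proof}
Put $s=\gamma^3\rho/K$, so that $Ts^{-r}\le n^{-\varpi}$. Split each of $J,L$ into the compensated jumps of size at most $s$, the larger jumps, and the compensator of the larger jumps. On an interval of length $2T$, the first part has predictable variation at most $CTs^{2-r}$. The third varies by at most $CTs^{1-r}=o(s)$.

By the Bennett--Freedman inequality \citep{Free}, a martingale with jumps at most $s$ and predictable variation at most $v_0$ reaches $\pm ks$ with probability at most $2(ev_0/(ks^2))^k$. For fixed $k$ this is $O((Ts^{-r})^k)$ here. By \eqref{count}, the probability of $k$ larger jumps in the interval has the same order. For $k$ large, both bounds can be summed over $O(1/T)$ overlapping intervals.

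By H\"older continuity, $V$ and the continuous part of $X$ vary by $o(s)$ over time $T$. So each $(t,t']$ contains a bounded number of larger jumps, and $Z$ varies by $O(s)$ between them. Every flagged jump is among them, and each of the others contributes at most $\gamma^3\rho$.
\end{proof}

In the next lemma we suppose that the H\"older seminorm of $V$ is bounded by a constant. This costs nothing, since the lemma is used only for statements that hold with high probability. Indeed, after lowering $\fa$ slightly, the seminorm on $[0,t]$ is continuous in $t$. Stopping $V$ when the seminorm reaches a high level preserves Assumption~\ref{ass1} and changes $(Z,Y)$ only on an event of small probability.

Let $\G_i=\mathcal F_{ih}\vee\sigma(\varepsilon_l:l<im)$. Then $S_{ji}$ is $\G_{i+1}$-measurable.

\begin{lem}\label{lemM}
Uniformly in $i$ and $j,j'\le\gamma^{-2}$,
\begin{gather*}
\big|\E[\phi(S_{ji})\mid\G_i]-c_{ih}-\mu_j\big|\le\rho n^{-\varpi},\\
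\big|\mathrm{Cov}(\phi(S_{ji}),\phi(S_{j'i})\mid\G_i)-2(c_{ih}+\mu_j)^2\1_{\{j=j'\}}\big|\le n^{-\varpi}.
\end{gather*}
\end{lem}

\begin{proof}
All expectations are conditional on $\G_i$, and $\lesssim$ ignores factors $n^{o(1)}$. Put $d_n=n^{-(2-q)/4}+n^{-\fa/2}$. By \eqref{range}, $n^{-1/4}\le d_n\le\rho n^{-\varpi}$.

The contribution of $X$ to $S_{ji}$ is $\int\Phi_j\,dX$, where the $\Phi_j$ are orthonormal step functions on the bin. By summation by parts, the contribution of the noise is
\[
S_j^\varepsilon=-\sqrt{\frac8h}\,\sin\Big(\frac{j\pi}{2m}\Big)\sum_{l=0}^{m-1}\cos\Big(\frac{j\pi(l+1/2)}m\Big)\varepsilon_{im+l}.
\]
These variables are uncorrelated with variances $\mu_j$, and their coefficients are $\lesssim n^{-1/4}$. Let $S_j^0=\sigma_{ih}\int\Phi_j\,dW+S_j^\varepsilon$. Then $\E(S_j^0)^2=c_{ih}+\mu_j$ and $\E(S^0_j)^8\lesssim1$. The squares $(S_j^0)^2$ have the asserted covariances up to a fourth-cumulant term $\lesssim n^{-1/2}$.

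For independent centred variables $\zeta_l$, the inequality of \citet{FN} gives
\[
\P\Big(\Big|\sum\zeta_l\Big|>s\Big)\le Cs^{-8}\sum\E\zeta_l^8+2\exp\Big(-\frac{s^2}{C\sum\E\zeta_l^2}\Big).
\]
Since $\mu_j\le C\gamma^{-2}$, it follows that $\P(|S_j^0|>\frac12\log n)\le n^{-1}$.

Let $S_j^1$ be the contribution of the compensated price jumps of size at most $n^{-1/4}$. It is orthogonal to $S^0_j$, and $\E(S^1_j)^2\lesssim d_n$. A larger price jump occurs in the bin with probability $\lesssim d_n$. The drift and the compensator of the larger jumps contribute at most $C\sqrt h\,n^{(q-1)/4}\lesssim d_n$. The integral $\int\Phi_j(\sigma-\sigma_{ih})\,dW$ has $L^2$ norm at most $C(h^{\fa}+h^{1/2})\lesssim d_n$. As $\phi$ is bounded by $\log^2n$ and is $2\log n$-Lipschitz,
\[
\E|\phi(S_{ji})-\phi(S_j^0+S_j^1)|\lesssim d_n,\qquad
\E|\phi(S_{ji})-(S_j^0)^2|^2\lesssim d_n .
\]
The second bound proves the covariance statement.

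For the mean, use $|\phi(x+x')-x^2-2xx'|\le6x'^2$, which is valid for $|x|\le\frac12\log n$. By H\"older's inequality, the event $|S_j^0|>\frac12\log n$ contributes $\lesssim n^{-1/4}$. Orthogonality then gives $|\E\phi(S^0_j+S^1_j)-\E(S^0_j)^2|\lesssim d_n$.
\end{proof}

Put $\kappa_t=\frac{4r}{r+1}\eta\,c_{t-}^{3/2}$. Let $N^\beta_n(x,M)$ count the pairs of jumps $v,v'$ of $Z$, at times $t<t'$, such that
\begin{equation}\label{hidden}
\|v\|\wedge\|v'\|>x\rho,\qquad (t'-t)\,\fm_\beta(v,v')^2\le M\kappa_t\rho^{2r+2}.
\end{equation}
A jump with $|p|\le\beta|y|$ has $\|v\|=|y|$. Hence \eqref{hidden} implies $t'-t\le CM\rho^{2r}/x^2$.

\begin{lem}\label{lemN}
Let $0\le\beta=\beta_n\to0$ and $x>0$.
\begin{enumerate}
\item[(i)] If $M$ is fixed and $x_n\to\xi\in(0,\infty)$ in probability, then for every event $G$,
\[
\P\big(G\cap\{N_n^\beta(x_n,M)=0\}\big)\to\E\big[\1_G\exp(-M\Lambda\xi^{-2r-2})\big].
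\]
\item[(ii)] If $M\to\infty$ and $M\rho^r\to0$, then $N_n^\beta(x,M)/M\to\Lambda x^{-2r-2}$ in probability.
\item[(iii)] If $M$ is fixed, then with high probability no pair counted by $N_n^\beta(x,M)$ has $|v+v'|\le C\gamma\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The compensator.} Count each pair at its second time. Substituting $t'=t+M\rho^{2r}s$, the compensator $\Gamma$ of this counting process satisfies
\begin{equation}\label{comp}
\frac{\Gamma_1}M=\rho^r\sum_{t:\|\Delta Z_t\|>x\rho}\ \int_0^{C/x^2}\rho^rF_{t'}\big(\|v'\|>x\rho,\ s\,\fm_\beta(\Delta Z_t,v')^2\le\kappa_t\rho^2\big)\1_{\{t'\le1\}}\,ds .
\end{equation}
The condition depends on each jump only through its size $\|v\|/\rho$ and its type, that is, whether $|p|\le\beta|y|$. For each type, the admitted sizes of $v'$ form an interval in $(x,\infty)$. Let $\pi_t$ be the measure on sizes and types with tails $A_t(\cdot)^{-r}$ and $B_t(\cdot)^{-r}$. By Assumption~\ref{ass2} we may replace $\rho^rF_{t'}$ by $\pi_{t'}$, with an error that vanishes uniformly.

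By Doob's inequality, $\rho^r\#\{t\le\cdot:\|\Delta Z_t\|>x\rho\}$ is uniformly within $o_\P(1)$ of its compensator, which is $C$-Lipschitz. So finitely many intervals of vanishing length contribute $o_\P(1)$ to \eqref{comp}. Since $A$ and $B$ have finitely many jumps above any given size, we may replace $\pi_{t'}$ by $\pi_t$ and drop $\1_{\{t'\le1\}}$.

The summand is now a bounded predictable function of the first jump, continuous in its size. Compensating the sum causes an error with variance $O(\rho^r)$. A second use of Assumption~\ref{ass2} gives
\[
\frac{\Gamma_1}M\overset\P\to\int_0^1\kappa_t\Big(A_t^2\int_x^\infty\frac{2r\,dy}{y^{2r+3}}+2A_tB_t\,x^{-r}\int_x^\infty\frac{r\,dy}{y^{r+3}}\Big)dt=\Lambda x^{-2r-2}.
\]
The first term comes from two solitary jumps, whose minimum has tail $A_t^2y^{-2r}$. The second comes from one jump of each type.

Let $N^*$ count the times at which at least one pair is completed, and let $\Gamma^*$ be its compensator. The two counts differ only through triples of jumps within $CM\rho^{2r}$. By \eqref{count}, the counts, and hence their compensators, differ by $O(M^2\rho^r)=o(M)$ in $L^1$.

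\emph{Proof of (ii) and (iii).} The variance of $N_1^*-\Gamma_1^*$ is $\E\Gamma_1^*=O(M)$, which gives (ii). In (iii) the size of $v'$ is confined to an interval of length $O(\gamma)$. The integrand in \eqref{comp} then vanishes uniformly. So the compensator tends to zero, and so does the count.

\emph{Proof of (i).} First let $x_n=x$, and put $\Theta=M\Lambda x^{-2r-2}$, a bounded variable. The process $\1_{\{N^*_t=0\}}\exp(\Gamma_t^*)$ is a martingale of finite variation. Stop it when $\Gamma^*$ reaches a constant larger than $\sup\Theta+1$, and call the result $\mathcal E$. Then $\mathcal E$ is uniformly bounded, and with high probability the stopping does not occur.

Let $\zeta_t=\E[\1_G\exp(-\Theta)\mid\mathcal F_t]$, and let $T_n$ be the first jump time of $N^*$. Then
\[
|\E[\mathcal E_1\zeta_1]-\E\zeta_1|=|\E[\mathcal E,\zeta]_1|\le C\,\E\big[|\Delta\zeta_{T_n}|\1_{\{T_n\le1\}}\big].
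\]
By \eqref{count}, with high probability $T_n\le1$ implies $0<|\Delta Z_{T_n}|\le\sqrt\rho$. For $\iota>0$ there are finitely many times with $|\Delta\zeta|>\iota$, and for large $n$ none of them has this property. So the right side tends to zero. Since $\Gamma_1^*\to\Theta$, we also have $\E[\mathcal E_1\zeta_1]=\P(G\cap\{N_1^*=0\})+o(1)$. This proves (i) for constant $x_n$. The general case follows by partitioning the range of $\xi$ and using monotonicity in $x$.
\end{proof}

\subsection{Proof of Proposition \ref{propW}}

Let $z=(f,g)$ and $\tilde z=(\tilde f,\tilde g)$ belong to $\CC_n(D)$. All constants implied by $O(\cdot)$ in this proof are numerical.

Pool the marked times of both paths, with multiplicity. Join consecutive times into one \emph{cluster} when their distance is at most $2\gamma\ell$. Five consecutive times in a cluster would include three from one path within distance $\ell$, contrary to (C1). So a cluster has at most two times from each path and has length at most $6\gamma\ell$. Its \emph{span} is the interval from its first time, included, to its last time, excluded.

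\emph{Outside the spans.} Let $t$ lie outside all spans. Within $2\gamma\ell$ of $t$ there are blocks of total length at least $\gamma\ell$ that are clean for both paths and not separated from $t$ by a marked time. By (C1) and (C2), $|f(t)-\tilde f(t)|\le14\delta$. On these blocks, the two residuals at each frequency sum to at least $|g(t)-\tilde g(t)|-14\delta$. Therefore
\[
\gamma\ell\cdot\gamma\sqrt n\,\big(|g(t)-\tilde g(t)|-14\delta\big)_+^2\le2Q(z,t)+2Q(\tilde z,t)\le12\lambda .
\]
Since $\gamma^2\ell\sqrt n=\lambda/\delta^2$, we get $|z(t)-\tilde z(t)|\le18\delta$.

\emph{Within a cluster.} Enlarge each span by $\gamma\ell/2$ on both sides. The enlarged spans are disjoint. On one of them, both paths are within $O(\delta)$ of step functions with a common initial value and a common final value. A step function has a middle value only if its path has two marked jumps in the cluster. We align steps by a piecewise linear time change of the enlarged span. It moves points by at most $\ell\le\log^2n/(\sqrt nD^2)$. There are three cases.

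\emph{No middle value.} Aligning the two steps leaves an error $O(\delta)$.

\emph{Two middle values.} Between the marked jumps of $z$ there is a block that is clean for both paths. All residuals of both paths vanish on it, by (C3). With (C2), this puts the middle value of $z$ within $O(\delta)$ of one of the three values of $\tilde z$. The same holds with the paths exchanged. Either the middle values are within $O(\delta)$ of each other, and we align both steps. Or each is within $O(\delta)$ of an end value, and we are back in the first case.

\emph{One middle value.} Say $z$ has marked jumps $v,v'$ at $t<t'$. If $\|v\|\wedge\|v'\|\le(1-\gamma)D$, align the step of $\tilde z$ with the jump of larger seminorm. The error is at most $(1-\gamma)D+O(\delta)\le D$. It remains to rule out $\|v\|\wedge\|v'\|>(1-\gamma)D$.

Consider the blocks in $(t,t')$ that are clean for $\tilde z$. Their total length is at least $t'-t-3b\ge(1-3\gamma^2)(t'-t)$. On each of them, $z(kb)-\tilde z(kb)$ is within $O(\delta)$ of $v$ or of $-v'$. By (C2), the jump in question has $|p|=O(\delta)$. As its seminorm exceeds $u/2$, it has $|y|>u/2$ and $|p|\le\gamma|y|$. Hence $|y|\ge\fm_\gamma(v,v')$.

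The residuals of $z$ vanish on these blocks. So those of $\tilde z$ are at least $(1-O(\gamma^2))\fm_\gamma(v,v')$. Moreover $\tilde g(kb)\le\max\{g(t-),g(t')\}+u$. For every time $s$ of the cluster we obtain
\[
Q(\tilde z,s)\ge(1-O(\gamma^2))\,\mathcal I .
\]
If $\tilde z$ has a marked jump in the cluster, this contradicts (C3), because $\mathcal I>(1+2\gamma)\lambda$. If it has none, then $|v+v'|=O(\delta)\le\gamma u$. So $\mathcal I>4\lambda$, which again contradicts (C3). \qed

\subsection{Proof of Theorem \ref{thmC}}

Outside an event of arbitrarily small probability, $u$ takes one of a bounded number of deterministic values comparable to $\rho$. In the first two steps we may therefore take $u\asymp\rho$ deterministic. Then
\begin{equation}\label{scales}
\lambda\sim\frac{r\log n}{2r+2},\quad\tau\asymp\rho^{2r},\quad \frac1b\le\gamma^{-C}e^{\lambda},\quad \delta^{-r}\le\gamma^{-C}e^{\lambda/2},\quad \ell\delta^{-2r}\le\gamma^{-C}.
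\end{equation}

\emph{Step 1: (C1) and (C2) hold with high probability.} We use \eqref{count}. The expected number of triples of flagged jumps within $\ell$ is at most $\gamma^{-C}\rho^r$. The same bound holds for marked jumps within $\ell$ of an end point. The expected number of marked pairs within $\gamma^9\tau$ is $O(\gamma^{9-4r})=o(1)$. By Lemma~\ref{lemP} with $T=\ell$, an increment without marked jumps is then at most $2\delta+C\gamma^3\rho\le3\delta$. With \eqref{info} this gives (C1).

A block mean of the noise exceeds $\delta$ with probability at most $C(nb\delta^2)^{-2}\le n^{-1+o(1)}$. There are at most $\sqrt n$ blocks, so (C2) follows.

\emph{Step 2: (C3) holds with high probability.} Summing over the bins of block $k$, define
\[
U_{jk}=\frac{\sqrt{h/(2b)}}{c_{kb}+\mu_j}\sum_i\big(\phi(S_{ji})-\E[\phi(S_{ji})\mid\G_i]\big)\1_{\{|c_{ih}-c_{kb}|\le3\delta\}} .
\]
Under (C1) the indicators equal one on clean blocks. By Lemma~\ref{lemM} and the rate of $\hat\eta$, with high probability every clean block satisfies
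\begin{equation}\label{resid}
|\hat c_{jk}-c_{kb}|\le\tfrac72\delta+\sqrt{2h/b}\,(c_{kb}+\mu_j)|U_{jk}| .
\end{equation}
Consequently $Q(Z,t)\le(1+n^{-\varpi})\sum U_{jk}^2$, with the sum taken over the indices occurring in $Q$.

Fix at most $\gamma^{-C}$ blocks, and let $U$ be the vector of their $U_{jk}$. Fix $d\in\{0,1,2\}$ other blocks, and let $\Omega_d$ be the event that each of these contains a marked jump. For a Euclidean unit vector $\mathbf e$, the variable $\langle\mathbf e,U\rangle$ is a sum of martingale differences bounded by $n^{-\varpi}$. By Lemma~\ref{lemM}, a bin of block $k$ contributes conditional variance at most $(1+n^{-\varpi})(h/b)\sum_j\mathbf e_{jk}^2$. A block contains a marked jump with conditional probability at most $Cb\delta^{-r}$.

These bounds are deterministic. Conditioning successively, backwards in time, gives for $0\le s\le\log n$
\[
\E\big[\exp(s\langle\mathbf e,U\rangle)\1_{\Omega_d}\big]\le C(b\delta^{-r})^de^{s^2/2}.
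\]
By Markov's inequality,
\begin{equation}\label{tail}
\P\big(\langle\mathbf e,U\rangle>s,\ \Omega_d\big)\le C(b\delta^{-r})^de^{-s^2/2}.
\end{equation}
The unit sphere has a $\gamma/16$-net with at most $\exp(\gamma^{-C})$ points. Hence
\begin{equation}\label{chi}
\P\Big(\sum U_{jk}^2>s^2,\ \Omega_d\Big)\le(b\delta^{-r})^d\exp\big(\gamma^{-C}-(1-\gamma/8)s^2/2\big).
\end{equation}
We apply these bounds three times, using \eqref{scales}.
\begin{itemize}
\item Take $d=0$ and $s^2=5\lambda/2$ in \eqref{chi}. The sum over the $O(1/b)$ windows tends to zero. So $Q(Z,t)\le3\lambda$ for all $t$.
\item Take $d=1$ and $s^2=(1+\gamma/2)\lambda$, and form $U$ from the other blocks within $2\ell$ of the chosen one. The sum over the chosen block is at most $\exp(\gamma^{-C}-\gamma\lambda/8)\to0$. So $Q(Z,t)\le(1+\gamma)\lambda$ at all marked jumps.
\item Take $d=2$ and $s=1/\gamma$ in \eqref{tail}, with $\pm\mathbf e$ a coordinate vector. Sum over the $O(\ell/b^2)$ pairs of blocks that can carry a close pair, and over the nearby coordinates. The result is at most $\gamma^{-C}\exp(-\gamma^{-2}/2)\to0$. When $|U_{jk}|\le1/\gamma$, the last term of \eqref{resid} is at most $\gamma^{-C}u/\sqrt\lambda=o(\delta)$. So $Q(Z,t)=0$ at all close pairs.
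\end{itemize}

\emph{Step 3: condition (C4).} By \eqref{count}, with high probability no close pair contains a jump larger than $\sqrt\rho$. Then \eqref{info} and \eqref{scales} give, uniformly over close pairs,
\[
\frac{\mathcal I}\lambda=(1+o_\P(1))\,\frac{(t'-t)\,\fm_\gamma(v,v')^2}{\kappa_t\rho^{2r+2}} .
\]
By Lemma~\ref{lemN}(iii) with $M=5$, the second requirement in (C4) holds with high probability. Put $x_n=D_n/\rho$ and fix $\iota\in(0,1)$. Up to events of vanishing probability,
\[
\{N_n^\gamma((1-\iota)x_n,1+\iota)=0\}\subset\{Z\in\CC_n(D_n)\}\subset\{N_n^\gamma(x_n,1-\iota)=0\}.
\]
Apply Lemma~\ref{lemN}(i) and let $\iota\to0$. \qed

\subsection{Proof of Theorem \ref{thmE}}

We first bound the information in a local change of volatility. Write $X^c=\int\sigma\,dW$.

\begin{lem}\label{lemG}
Let the noise be Gaussian and $J$ a fixed function. Let $c,\tilde c$ be deterministic, with values in $[K^{-1},K]$, and equal outside an interval $I$ whose end points are observation times. Put $d=\sup|c-\tilde c|$ and $c_*=\inf_I\tilde c$. Suppose that $d\le C\rho$ and, for a fixed $\iota\in(0,1)$,
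\[
d^2|I|\le(1-\iota+o(1))\,\tfrac{4r}{r+1}\eta\,c_*^{3/2}\rho^{2r+2}.
\]
Let $P,\tilde P$ be the corresponding laws of $Y$ together with $X^c$ outside the interior of $I$. Then, uniformly over events $E$ and such pairs $c,\tilde c$,
\[
P(E)\le\rho^{-r(1-\iota/2)}\tilde P(E)+o(1).
\]
\end{lem}

\begin{proof}
Let $k=n|I|$. Form the $k$ increments of $X^c+\varepsilon$ in $I$, with the noise at the two end points replaced by zero. The observation is a function of this vector, of the increments of $X^c$ outside $I$, and of the remaining noise variables. The last two parts are independent of the vector and have the same law in both models. So it suffices to compare the laws of the vector.

Its covariance matrices $\Sigma,\tilde\Sigma$ are diagonal matrices of integrated variances plus $\eta^2$ times the Laplacian of a path with $k$ vertices. That Laplacian has eigenvalues $4\sin^2(\pi i/(2k))$, $0\le i<k$. Let $\omega_i$ be the eigenvalues of $\tilde\Sigma^{-1/2}(\Sigma-\tilde\Sigma)\tilde\Sigma^{-1/2}$. Since $\Sigma-\tilde\Sigma$ has operator norm at most $d/n$, we have $|\omega_i|\le d/c_*\to0$ and
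\begin{align*}
\sum_i\omega_i^2&\le\frac{d^2}{n^2}\operatorname{tr}\tilde\Sigma^{-2}
\le\frac{d^2}{c_*^2}+d^2k\int_0^1\frac{ds}{(c_*+4n\eta^2\sin^2(\pi s/2))^2}\\
&=o(1)+(1+o(1))\frac{d^2|I|\sqrt n}{4\eta c_*^{3/2}}\le(1-\iota+o(1))\,4r\log(1/\rho).
\end{align*}
Under $P$, the log-likelihood ratio has the law of $\frac12\sum_i(\omega_i\zeta_i^2-\log(1+\omega_i))$, with independent standard normal $\zeta_i$. Its mean is at most $(1-\iota+o(1))r\log(1/\rho)$, and its variance is $O(\log n)$. By Chebyshev's inequality it exceeds $(1-\iota/2)r\log(1/\rho)$ with probability $o(1)$.
\end{proof}

Fix $x>0$ and $\iota\in(0,1)$. Let $\CC$ have deterministic width $(x\rho,\theta)$ with $\theta=o(\rho^{2\vee(1/\fa)})$. We may enlarge $\theta$ so that $\theta\ge\rho^{2r}\log n$. Call a pair \emph{hidden} if it is counted by $N_n^0((1+\iota)x,1-\iota)$. We claim that
\begin{equation}\label{key}
\P(Z\in\CC\text{ and there is a hidden pair})\to0 .
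\end{equation}

\emph{Step 1: inserting a pair.} Let $\Pi$ be the Poisson measure of the jumps of $(J,L)$. A hidden pair corresponds to points $(t,\chi),(t',\chi')$ of $\Pi$ with $0<t'-t\le C\rho^{2r}$ and $|\chi|,|\chi'|\ge x\rho/K$. At least one of them lies on $\{p=0\}$.

Fix a large $R$. The expected number of such pairs with $|\chi|\vee|\chi'|>R\rho$ or $|\chi+\chi'|<\rho/R$ is $O(1/R)$. This follows from the tail bound on $\nu$ and the density bound on $\nu_0$. In case (a), the expected number involving $\nu_1$ is $o(1)$. We discard all these pairs, and also those with $|V_t+L_{t-}|>R$. The probability of discarding any pair is asymptotically small for large $R$. So it suffices to prove \eqref{key} for the retained pairs. Their parameters lie in a deterministic set $\mathcal A$, given by the stated restrictions on times and sizes, whose mass under $dt\,\nu(d\chi)\,dt'\,\nu(d\chi')$ is $O(1)$.

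Mecke's formula \citep[Theorems 4.1 and 4.4]{LP} states that
\[
\E\sum_{(t,\chi)\in\Pi}\Phi(t,\chi,\Pi)=\int\E\,\Phi(t,\chi,\Pi+\delta_{(t,\chi)})\,dt\,\nu(d\chi)
\]
for $\Phi\ge0$, and likewise for pairs of distinct points. The probability to be bounded is thus at most
\begin{equation}\label{mecke}
\int_{\mathcal A}\P^{\rm pair}(Z\in\CC,\ \text{the inserted pair is hidden and retained})\,dt\,\nu(d\chi)\,dt'\,\nu(d\chi'),
\end{equation}
where under $\P^{\rm pair}$ both points have been added to $\Pi$.

\emph{Step 2: merging the pair.} One of the two jumps is solitary and has size $\fm_0$. We treat separately the cases where it is the first or the second. Move it to the time $s\in\{t,t'\}$ of the other jump. Let $\P^{\rm one}$ be the resulting model, in which the single point $(s,\chi+\chi')$ is added to $\Pi$. This leaves $J$ unchanged and changes $c$ only on $[t,t')$. Let $I$ be the shortest interval between observation times that contains $t'$ and has left end point smaller than $t$.

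On $\mathcal W=[t-3\theta,t+3\theta]\cap[0,1]$, the oscillations of $V$, of $X^c$, and of $J$ and $L$ without the inserted points are $o_\P(\rho)$, uniformly over $\mathcal A$. This follows from H\"older continuity and Doob's inequality. Choose $\epsilon_n\to0$ with $\epsilon_n\ge1/\log n$ such that they are at most $\epsilon_n\rho$ with probability $1-o(1)$.

Condition on values of $(V,\Pi)$ for which the bounds on $V,J,L$ hold and the inserted pair is hidden and retained. Since $\psi'$ is continuous and positive, the two volatility paths differ by at most $(1+o(1))\fm_0$. Both equal $c_{t-}+o(1)$ on $I$. So Lemma~\ref{lemG} applies.

Let $E_0$ be the event that both of the following hold.
\begin{itemize}
\item $X^c$ has oscillation at most $\epsilon_n\rho$ on $\mathcal W\setminus\operatorname{int}I$.
\item $\CC$ contains a path that equals $Z$ outside $\operatorname{int}I$ and takes in $I$ a value at $\|\cdot\|$-distance more than $(1+\iota/2)x\rho$ from the values of $Z$ at both end points of $I$.
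\end{itemize}
In both models this is the same event of the observation in Lemma~\ref{lemG}. It is a projection of a Borel set and hence universally measurable. Under $\P^{\rm pair}$ it occurs whenever $Z\in\CC$ and the oscillation bounds hold: take the path $Z$ and its value $Z_t$.

Next let $E(s)$ be the event that $\CC$ contains a path $z$ which equals $Z$ outside $(s-\theta,s+\theta)$ and satisfies, at some $s_0$ in that interval,
\[
\|z(s_0)-Z_{s'}\|>x\rho\qquad\text{whenever }|s'-s|\le2\theta .
\]
Under $\P^{\rm one}$, the event $E_0$ implies $E(s)$ unless $X^c$ has oscillation above $\epsilon_n\rho$ on $I$. Indeed, the merged path then stays on $\mathcal W$ within $O(\epsilon_n\rho)$ of its values at the end points of $I$. The exception has probability at most $C\exp(-\epsilon_n^2\rho^{2-2r}/C)$, which decays faster than any power of $n$.

Applying Lemma~\ref{lemG} to $E_0$ and integrating over $(V,\Pi)$, we bound the integrand of \eqref{mecke}, in each of the two cases, by
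\begin{equation}\label{change}
\rho^{-r(1-\iota/2)}\,\P^{\rm one}(E(s))+o(1).
\end{equation}
The probability here depends only on $(s,\chi+\chi')$.

\emph{Step 3: single jumps outnumber pairs.} Restrict the measures to the sizes allowed in $\mathcal A$. Then $\nu_0*\nu_0$ has density at most $C\rho^{-1-2r}$ on the axis. In case (b), the $p$-marginal of $\nu_1$ has density at most $C\rho^{-1-r}$, so $\nu_1*\nu_0$ has planar density at most $C\rho^{-2-2r}$. Both convolutions are carried by $\{|\chi|\le2R\rho\}\cap(\R\times\mathbb H)$. By the lower density bounds in Assumption~\ref{assL}, both are at most $C\rho^{-r}\nu$.

The time of the moved jump ranges over an interval of length $C\rho^{2r}$. Mecke's formula, now read backwards, gives
\begin{equation}\label{back}
\int_{\mathcal A}\P^{\rm one}(E(s))\,dt\,\nu(d\chi)\,dt'\,\nu(d\chi')\le C\rho^r\,\E\sum_{(s,\chi)\in\Pi,\ |\chi|\ge\rho/R}\1_{E(s)} .
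\end{equation}

The events $E(s)$ and $E(\tilde s)$ are disjoint when $|s-\tilde s|\ge3\theta$. Otherwise the path belonging to $\tilde s$ would equal $Z$ on $[s-2\theta,s+2\theta]$. It could then not be $(x\rho,\theta)$-close to the path belonging to $s$, although both lie in $\CC$.

The sum in \eqref{back} is therefore at most the largest number of points with $|\chi|\ge\rho/R$ in an interval of length $6\theta$. This is bounded by the maximum of at most $n$ Poisson variables with means $O(\theta\rho^{-r})=o(1)$, and so has expectation $O(\log n)$. By \eqref{change} and \eqref{back}, the integral \eqref{mecke} is at most $C\rho^{r\iota/2}\log n+o(1)$. This proves \eqref{key}.

\emph{Step 4: conclusion.} For the sets in the theorem, choose a deterministic $\theta$ as above with $\P(\theta_n>\theta)\to0$. Replace $\CC_n$ by the empty set when $D_n>x\rho$ or $\theta_n>\theta$. On $\{\xi<x\}$ this replacement has vanishing probability. By \eqref{key} and Lemma~\ref{lemN}(i), followed by $\iota\to0$, every event $G\subset\{\xi<x\}$ satisfies
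\[
\limsup_n\P(G\cap\{Z\in\CC_n\})\le\E[\1_G\exp(-\Lambda x^{-2r-2})].
\]
Partitioning the range of $\xi$ into short intervals completes the proof. \qed

\subsection{Proof of Theorem \ref{thmF}}

Here $M=n^{1/9}$. Since $1<r<2$ and $2\vee(1/\fa)<r+1$,
\begin{equation}\label{pilot}
M\rho^r\le n^{-\varpi},\qquad H\le n^{-\varpi}M\rho^{2r},\qquad H\le n^{-\varpi}\rho^{2\vee(1/\fa)} .
\end{equation}
By Azuma's inequality, the martingale errors of all $c_k^\circ$ are at most $n^{-1/8}\log^3n=o(\gamma^3\rho)$ with high probability. The noise means in all $X_k^\circ$ are at most $\gamma^3\rho$ with high probability, by a fourth-moment bound. With Lemma~\ref{lemM}, each component of $Z_k^\circ$ is thus within $\gamma^3\rho$ of an average of the true component over the closed pilot window.

Call a flagged jump \emph{irregular} if it lies in a pilot window, or within $H\log n$ of another flagged jump or of $1$. Call it regular otherwise. Apply Lemma~\ref{lemP} with $T=2H$ to the interval $(kH,(k+1)H+b_0]$. If this interval contains no flagged jump, then $v_k^\circ=O(\gamma^3\rho)$. If it contains a regular jump $v$ at time $t$, then
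\[
v_k^\circ=v+O(\gamma^3\rho),\qquad c_k^\circ=c_{t-}+o(1).
\]

Let $D=x\rho$, with $x$ in a compact subset of $(0,\infty)$. For $k'\ge k+2$ the two intervals are disjoint. So each index pair counted by $\hat N(D)$ involves two distinct flagged jumps within $CM\rho^{2r}$ of each other. A pair of jumps accounts for at most four index pairs. By \eqref{count} and \eqref{pilot}, the expected number of such pairs with an irregular member is at most
\[
\gamma^{-C}\Big(\frac M{\log n}+MH\rho^{-r}\log n+H\rho^{-2r}\log n\Big)=o(M).
\]

For regular jumps the correspondence with indices is one-to-one, and $(k'-k)H=(1+o(1))(t'-t)$. At the sizes concerned, a jump with $|p|\le\gamma|y|/2$ has an estimate with $|p|\le\gamma|y|$. Conversely, such an estimate comes from a jump with $|p|\le2\gamma|y|$. Hence, for every $\iota\in(0,1)$ and uniformly in $x$,
\[
N_n^{\gamma/2}\big((1+\iota)x,(1-\iota)M\big)-o_\P(M)\le\hat N(x\rho)\le N_n^{2\gamma}\big((1-\iota)x,(1+\iota)M\big)+o_\P(M).
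\]
Both bounds are monotone in $x$. By Lemma~\ref{lemN}(ii), $\hat N(x\rho)/M\to\Lambda x^{-2r-2}$ in probability, locally uniformly in $x$.

For $n^{-1/8}\le D\le x_0\rho$ we have $\log(\sqrt nD^2)\ge\frac14\log n$. The same argument then gives $\hat N(D)\ge N_n^{\gamma/2}(2x_0,M/2)-o_\P(M)$, uniformly in such $D$. Since $\Lambda>0$, these values of $D$ are all excluded with probability close to one when $x_0$ is small. It follows that $\hat D_\alpha/\rho\to\xi_\alpha$ in probability.

As $\exp(-\Lambda\xi_\alpha^{-2r-2})=1-\alpha$, the coverage statement follows from Theorem~\ref{thmC}. Minimality follows from Theorem~\ref{thmE} with $G=\{\xi<\xi_\alpha\}$. \qed

\end{document}
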